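# The Price of Ratio-Based Subset Selection in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Re-sample Explore (BRE) draws two candidate target sets from the posterior. Its ratio-based version then pulls arms in proportions attached to that pair. We ask which proportions are best, and what factor of the optimal posterior convergence exponent every choice must lose. For linear targets in dimension $d$, the proportions in current use can lose a factor $d$. We give proportions that lose at most $(1+\sqrt d)/2$, and we prove that this is optimal, including the leading constant. With $k=o(d/\ln^6 d)$ challengers instead of one, the optimal factor is $(\frac12+o(1))\sqrt{d/k}$. The gain disappears for nonlinear targets. Even with linear Gaussian rewards and quadratic target functions, every choice of pairwise proportions loses a factor $d^{1-o(1)}$ in the worst case, while a design that ignores the candidates loses at most $d$.

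## Introduction

In subset selection for contextual bandits, a learner pulls arms to find out which of several target sets has the largest value. The family of targets is often too large to enumerate. Li, Du, and Zhu (2021) therefore proposed BRE, which looks at two targets per step. A posterior sample gives a leader, re-sampling gives a challenger, and the next arm is chosen to separate them.

Their sample complexity theorem concerns the ratio-based version, BRE-R. It attaches a vector $\tilde w^{ij}$ of sampling proportions to each pair $(i,j)$ of targets. We call such an assignment a *table*. In general they assume that a suitable table exists. For linear bandits (LB) they follow Xu, Honda, and Sugiyama (2018) and use the design that best estimates the gap of the pair. They also remark that there is no obvious objective for more than two candidates.

The best design for a pair need not be the best entry for the table. Suppose that each of $d$ comparisons has a dedicated arm, and that slightly weaker arms inform all $d$ comparisons at once. Every pair prefers its dedicated arm, so a factor of almost $d$ is wasted. A good entry must also help challengers that were not drawn, without knowing what they are.

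We call the factor lost in the posterior convergence exponent the *price*, and we determine the price of the best table.

- **Linear targets, upper bound.** We define a table by one concave program, for any number $k$ of challengers. Its price is at most $(1+\sqrt d)/2$ for $k=1$, and at most $(\frac12+o(1))\sqrt{d/k}$ for $k=o(d)$. The price tends to $1$ when $k/d\to\infty$. These bounds do not depend on the numbers of arms and targets.
- **Linear targets, lower bound.** For $k=o(d/\ln^6d)$, no table has a better leading constant.
- **Nonlinear targets.** For $k=1$, the best worst-case price is $d^{1-o(1)}$.

BRE was designed to work beyond linear models. The last result shows that its ratio-based version loses almost all of its worst-case advantage over a static design when it does so.

## Related Work

### Multi-Armed Bandit Problems

Top-two Thompson sampling (Russo 2016) with a fair coin uses the table that gives weight $1/2$ to each candidate. For independent arms its price is at most $2$. Our results identify what replaces this constant when arms have contexts. Qin and You (2023) remove the loss for Gaussian arms by letting the coin depend on past counts. Bandyopadhyay, Juneja, and Agrawal (2024) study top-two methods through fluid limits, a technique we also use.

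### Pure Exploration in LB

Soare, Lazaric, and Munos (2014) connected the problem to optimal design. Fiez et al. (2019) separated arms from targets and showed that static designs can lose a factor of order $d$. The table of LinGapE (Xu, Honda, and Sugiyama 2018) and BRE-R is Elfving's (1952) optimal design for one linear functional. The published guarantee for LinGapE is within a factor of order $N$, the number of arms, of an oracle complexity. We know of no earlier table with price $o(d)$, and of no earlier lower bound covering all tables.

Asymptotic optimality is possible outside the class of tables. Jedra and Proutiere (2020) solve the full allocation problem, while Degenne et al. (2020) and Li, Jamieson, and Jain (2024) maintain online learners. For $k\ge2$ we borrow from the last paper the view of an inflated posterior as exponential weights over alternatives. Decreasing learning rates are handled as in de Rooij et al. (2014).

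### Other Sources

Our objective is a compound design criterion in the sense of Läuter (1974) and Atkinson (2008). Evaluating a design against an independent challenger resembles the decoupling step of Russo and Van Roy (2016). A square-root trade-off between a known request and unknown ones also appears in universal set cover (Jia et al. 2005).

The nonlinear construction uses random bilinear tests of matrix rank (see Sherstov and Storozhenko 2024 for related protocols) and the sampling of Fourier characters (Bruck and Smolensky 1992). The use of low-degree forms in place of a large hypercube was suggested by Barak et al. (2015).

## Problem Formulation

There are $N$ arms whose contexts $x^1,\dots,x^N$ span $\mathbb R^d$. Pulling arm $i$ returns $x^{i\top}\theta^*$ plus independent standard Gaussian noise. An action set with one scalar linear reward counts as an arm. For $w$ in the simplex $\Sigma^N$, write $M(w)=\sum_iw_ix^ix^{i\top}$.

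Each target $Z$ in a finite family $\mathcal Z$ has a continuous target function $g(Z,\cdot)$. Let $Z(\theta)$ maximize $g(Z,\theta)$, with ties broken in a fixed order. We assume that $Z^*=Z(\theta^*)$ is the unique maximizer at $\theta^*$, and that $Z(\cdot)$ is not almost everywhere constant.

**Linear targets:** Here $g(Z,\theta)=z^\top\theta$, with a distinct vector $z$ for each target. Best arm identification and Explore-K in LB have this form.

## Bayesian Framework

The prior is $\mathcal N(0,\lambda^{-1}I)$. After contexts $x_1,\dots,x_t$ have been pulled, the posterior is $p_t=\mathcal N(\hat\theta_t,A_t^{-1})$, where $A_t=\lambda I+\sum_{s\le t}x_sx_s^\top$. Let $\mathcal P_t(Z)=p_t\{\theta:Z(\theta)=Z\}$. Following Russo (2016), we measure an algorithm by
$$\Gamma=\liminf_{t\to\infty}-\tfrac1t\ln\big(1-\mathcal P_t(Z^*)\big).$$
If $\tau_\delta$ is the first time that some $\mathcal P_t(Z)$ exceeds $1-\delta$, then $\limsup_{\delta\to0}\tau_\delta/\ln(1/\delta)\le1/\Gamma$.

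Write $\|v\|_A^2=v^\top Av$ and define
$$V=\{v:\ g(Z,\theta^*-v)\ge g(Z^*,\theta^*-v)\text{ for some }Z\ne Z^*\},$$
$$F(A)=\inf_{v\in V}\tfrac12\|v\|_A^2,\qquad \Gamma^*=\max_{w\in\Sigma^N}F(M(w)).$$
By Lemma 1 in the Appendix, a fixed design chosen with knowledge of $\theta^*$ achieves $\Gamma^*$. For linear targets, $1/\Gamma^*$ is the usual characteristic time.

The **price** of an algorithm on an instance is the least $C$ such that $\Gamma\ge\Gamma^*/C$ almost surely.

## Method

We first define the class of rules and our table. We then state the upper bound and the two lower bounds.

### Ratio-Based Selection Rules

**Definition 1.** *Fix the arms. A table with $k$ challengers assigns a vector $\tilde w^S\in\Sigma^N$ to every tuple $S=(Z^0,\dots,Z^k)$. The entry may depend on the arms and on the functions $g(Z^0,\cdot),\dots,g(Z^k,\cdot)$, but not on the other targets or the history.*

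A *ratio-based algorithm* draws the leader $Z^0=Z(\theta)$ with $\theta\sim p_t$. It picks challengers $Z^1,\dots,Z^k\ne Z^0$ by any method, with repetitions allowed. It then uses the table in one of two ways, fixed in advance.

**Drawing:** Sample the arm from $\tilde w^S$.

**Tracking:** Pull an arm minimizing $n_t(i)/\tilde w^S_i$ over the support of $\tilde w^S$, where $n_t(i)$ counts past pulls. This is the rule of BRE-R.

### A Compound Table

For linear targets, let $\xi_j=z^0-z^j$ and set
$$\alpha=\sqrt{d/k},\qquad c=\frac1{\alpha^2+2\alpha}.$$
Our entry is
$$\tilde w^S\in\operatorname*{argmax}_{w:\,M(w)\succ0}\Big\{c\ln\det M(w)-\sum_{j=1}^k\ln\big(\xi_j^\top M(w)^{-1}\xi_j\big)\Big\}.\tag{1}$$
The sum serves the drawn challengers, and the determinant protects the others.

The objective is strictly concave in $M$ and tends to $-\infty$ as $M$ becomes singular. The optimal matrix therefore exists and is unique. Rescaling any $\xi_j$ does not change it, so no gap estimates are needed.

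**Algorithm 1: BRE with the compound table (BRE-C)**

Set $\eta_t=1$ if $k=1$, and $\eta_t=(t+1)^{-2/3}$ if $k\ge2$. For $t=0,1,\dots$:

1. Sample $\theta\sim p_t$ and set $Z^0=Z(\theta)$.
2. Independently for $j=1,\dots,k$, sample $\theta'\sim\mathcal N(\hat\theta_t,(\eta_tA_t)^{-1})$ until $Z(\theta')\ne Z^0$. Set $Z^j=Z(\theta')$.
3. Draw an arm from (1), observe its reward, and update the posterior.

For $k=1$, the candidates are generated exactly as in BRE with zero tolerance.

### Sample Complexity for BRE-C

**Theorem 1.** *For linear targets, BRE-C satisfies $\Gamma\ge\Gamma^*/C_{d,k}$ almost surely, where*
$$C_{d,k}=\Big(1+\sqrt{d/k}\Big)\min\Big\{\frac k{k+1},\ \frac12+c_0(k/d)^{1/6}\Big\}$$
*and $c_0$ is an absolute constant. In particular $C_{d,1}=(1+\sqrt d)/2$. Also, $\limsup_{\delta\to0}\tau_\delta/\ln(1/\delta)\le C_{d,k}/\Gamma^*$ almost surely.*

The proof has two parts. A matrix inequality shows that a design fitted to $k$ challengers is informative about a fresh challenger from the same distribution. An analysis of the dynamics then shows that $F(A_t)$ grows at least at this rate.

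### Lower Bound for Linear Targets

**Theorem 2.** *Let $k=o(d/\ln^6d)$. For every large $d$ there is a family of arms with the following property. Every ratio-based algorithm with $k$ challengers has an instance with linear targets on which, almost surely,*
$$\Gamma\le(2+o(1))\sqrt{k/d}\;\Gamma^*.$$

Together, Theorems 1 and 2 give the minimax price $(\frac12+o(1))\sqrt{d/k}$ in this range.

The instance has $m\approx\sqrt{kd}$ challengers, and a suitable design measures all of them at once. A table entry measures the $k$ challengers it sees and, by chance, the equivalent of about $m^2/d\approx k$ others.

### Lower Bound for Nonlinear Targets

**Theorem 3.** *For every large $d$ there is a family of arms with the following property. Every ratio-based algorithm with one challenger has an instance on which all target functions are concave polynomials of degree at most two and, almost surely,*
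$$\Gamma\le\frac{e^{O(\sqrt{\ln d})}}d\,\Gamma^*.$$
*Conversely, drawing from a fixed D-optimal design has price at most $d$ on every instance.*

In the construction, one hidden arm refutes all challengers, and every other arm is nearly useless on average. Each challenger is consistent with at least $d^2$ choices of the hidden arm. All the instances have $\theta^*=0$, so the bound holds even if the table knows the true parameter.

Complete proofs of the three theorems are in the Appendix.

## Linear Bandit Example

In both examples $\theta^*=-(1,\dots,1)$, and the optimal target has vector $0$.

**BRE-R:** Take the arms $\{\pm1\}^d$ and $(1+\varepsilon)e_j$ for $j\le d$, and the targets $0,e_1,\dots,e_d$. The uniform design on sign vectors gives $\Gamma^*\ge1/2$.

BRE-R uses the representation of $e_j$ by arms that has least $\ell_1$ norm. This representation uses only $(1+\varepsilon)e_j$, because every other arm has a smaller $j$th coordinate in absolute value. Apply Lemma 2 with $v_j=-(1+\varepsilon)e_j$ and with $H$ the set of sign vectors. It gives $2\Gamma\le(1+\varepsilon)^4/d$.

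For $d=100$, BRE-R can thus lose a factor of almost $100$, while BRE-C with the same candidates loses at most $5.5$.

**BRE-C:** Let $k=1$ and $d=m^2\ge4$. Take as arms all vectors in $\{0,\pm1\}^d$ with $m$ nonzero entries, and take the targets $0,e_1,\dots,e_m$. Again $\Gamma^*\ge1/2$.

By uniqueness, the matrix $M$ chosen for challenger $e_j$ is invariant under permutations fixing $j$. It has trace $m$ and $M_{jj}\le1$, so
$$\sum_{l\le m}M_{ll}\le1+\frac{(m-1)^2}{d-1}=\frac{2m}{m+1}.$$
The leader is eventually correct. Averaging Lemma 1(b) over $v=-(1+\varepsilon)e_l$, $l\le m$, and letting $\varepsilon\to0$ gives $\Gamma\le1/(m+1)$. The worst-case price of BRE-C is therefore exactly $(1+\sqrt d)/2$ when $d$ is a square.

### Discussion

The results concern asymptotic exponents and exact posterior stopping. They do not cover the Monte Carlo stopping rule of BRE, or the rules BRE-G and BRE-A, which consult $A_t$.

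The upper bound is proved for drawing, and it uses an inflated posterior when $k\ge2$. The lower bounds cover both drawing and tracking, with any choice of challengers. Their instances have superpolynomially many arms, and their targets differ from their arms.

## Conclusion

For linear targets, the best table with $k$ challengers has price $(\frac12+o(1))\sqrt{d/k}$ for $k=o(d/\ln^6d)$, and a compound design attains it. For nonlinear targets, the best pairwise table has price $d^{1-o(1)}$. The exact constant when $k$ is comparable to $d$ remains open, as does the nonlinear price for $k\ge2$.

## Appendix

Statements about $t\to\infty$ hold almost surely. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_*$ for the nuclear norm.

### Posterior Estimates

Theorem 2 of Abbasi-Yadkori, Pál, and Szepesvári (2011) gives, with probability at least $1-\delta$ and for all $t$,
$$\|\hat\theta_t-\theta^*\|_{A_t}\le\sqrt{d\ln\big((1+t\max_i|x^i|^2/\lambda)/\delta\big)}+\sqrt\lambda\,|\theta^*|.$$
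Hence, under any algorithm,
$$\|\hat\theta_t-\theta^*\|_{A_t}=O(\sqrt{\ln t}).\tag{2}$$

**Lemma 1.** *(a) $\Gamma\ge\liminf_tF(A_t)/t$.*

*(b) If $Z^*$ is strictly suboptimal at $\theta^*-v$, then $-\ln(1-\mathcal P_t(Z^*))\le\frac12\|v\|_{A_t}^2+o(t)$.*

*Proof.* (a) By (2), $Z(\theta)\ne Z^*$ implies $\|\theta-\hat\theta_t\|_{A_t}\ge\sqrt{2F(A_t)}-O(\sqrt{\ln t})$. Under $p_t$, the square of the left side is $\chi^2_d$. Now use $-\ln P(\chi_d^2\ge u)\sim u/2$.

(b) For large $t$, $Z^*$ is suboptimal on the ball of radius $1/t$ around $\theta^*-v$. This ball has volume of order $t^{-d}$. By (2), the posterior density on it is at least
$$(\lambda/2\pi)^{d/2}\exp\big(-\tfrac12(\|v\|_{A_t}+O(\sqrt{\ln t}))^2\big).$$
Since $\|v\|_{A_t}=O(\sqrt t)$, the claim follows. ∎

**Lemma 2.** *Consider a ratio-based algorithm. Let $\bar w_i$ be the maximum of $\tilde w_i^S$ over the tuples of the instance with leader $Z^*$. Suppose $Z^*$ is strictly suboptimal at $\theta^*-v_1,\dots,\theta^*-v_m$, and put $L(i)=\frac1m\sum_j(x^{i\top}v_j)^2$. Then for any set $H$ of arms,*
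$$2\Gamma\le\max_{i\notin H}L(i)+\sum_{i\in H}\bar w_iL(i),$$
*where an empty maximum is $0$.*

*Proof.* It suffices to work on the event $\Gamma>0$. There $\sum_t(1-\mathcal P_t(Z^*))<\infty$. By the conditional Borel–Cantelli lemma, the leader is eventually always $Z^*$.

We claim that $\limsup_t n_t(i)/t\le\bar w_i$. For drawing, this follows from the martingale strong law. For tracking, suppose $i$ is pulled under tuple $S$. Then $n_t(i)/\tilde w_i^S$ is at most the $\tilde w^S$-average of these ratios, which is at most $t$. So $n_t(i)\le t\bar w_i$ at every late pull of $i$, and the claim follows.

Averaging Lemma 1(b) over $j$ gives $2\Gamma\le\liminf_t\sum_in_t(i)L(i)/t$. Splitting this sum at $H$ proves the lemma. ∎

### Proof of Theorem 1

Let $M^*$ be a design matrix with $F(M^*)=\Gamma^*$. For each $Z\ne Z^*$, define the normalized difference
$$\xi=\frac{z^*-z}{(z^*-z)^\top\theta^*}.$$
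Then $V$ is the union of the half-spaces $\{v:\xi^\top v\ge1\}$. Whenever $\xi^\top y\neq0$ we have $y/(\xi^\top y)\in V$. Therefore
$$M^*\succeq2\Gamma^*\xi\xi^\top.\tag{3}$$

**Lemma 3.** *Let $(\xi,v)$ be a bounded random pair in which $\xi$ is a normalized difference and $\xi^\top v\ge1$. Put $B=\mathbb E\,vv^\top$. Let $M$ be the matrix chosen by (1) for $k$ independent copies $\xi_1,\dots,\xi_k$ of $\xi$. Then*
$$\tfrac12\,\mathbb E\operatorname{tr}(BM)\ge\Gamma^*/C_{d,k}.$$

*Proof.* Multiply $\xi$ by $\sqrt{2\Gamma^*}$ and divide $v$ by the same number. This leaves $M$ unchanged. By (3) we now have $\xi\xi^\top\preceq M^*$, and we must prove $\mathbb E\operatorname{tr}(BM)\ge1/C_{d,k}$.

Put $\kappa=1/(\alpha+2)$. Direct calculation gives
$$\kappa=\frac12\int_0^1(1+u/c)^{-1/2}\,du,\qquad k+cd=2k\kappa(1+\alpha).$$

*Step 1: optimality.* The derivative of the objective in (1), from $M$ toward $M^*$, is nonpositive:
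$$c\operatorname{tr}(M^{-1}M^*)+\sum_j\frac{\xi_j^\top M^{-1}M^*M^{-1}\xi_j}{\xi_j^\top M^{-1}\xi_j}\le cd+k.$$
The $j$th fraction is at least $\xi_j^\top M^{-1}\xi_j$, because $M^*\succeq\xi_j\xi_j^\top$. Define
$$W_i=cM^*+\sum_{j\le i}\xi_j\xi_j^\top,\qquad h_i=\|B^{1/2}W_i^{1/2}\|_*.$$
We have shown that $\operatorname{tr}(M^{-1}W_k)\le k+cd$. Cauchy–Schwarz gives $h_k^2\le\operatorname{tr}(BM)\operatorname{tr}(M^{-1}W_k)$, so
$$\mathbb E\operatorname{tr}(BM)\ge\frac{\mathbb Eh_k^2}{2k\kappa(1+\alpha)}.\tag{4}$$

To bound $\mathbb Eh_k^2$, we may add $\varepsilon I$ to $B$ and $M^*$ and later let $\varepsilon\to0$. We then change coordinates by $\xi\mapsto B^{1/2}\xi$, $v\mapsto B^{-1/2}v$ and $M^*\mapsto B^{1/2}M^*B^{1/2}$. After this change,
$$\mathbb E\,vv^\top\preceq I,\qquad W_i\succ0,\qquad h_i=\operatorname{tr}W_i^{1/2}.$$

*Step 2: one more challenger.* Fix $i<k$. Write $W=W_i$ and $G=h_{i+1}-h_i$. Let $(\xi,v)$ denote the $(i+1)$th copy of the pair, which is independent of $W$.

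We have $W+u\xi\xi^\top\preceq(1+u/c)W$, and $X\mapsto X^{-1/2}$ is operator decreasing. Hence
$$G=\frac12\int_0^1\xi^\top(W+u\xi\xi^\top)^{-1/2}\xi\,du\ge\kappa\,\xi^\top W^{-1/2}\xi.$$
By Cauchy–Schwarz, every vector $y$ satisfies
$$(\xi^\top y)^2\le(G/\kappa)\,y^\top W^{1/2}y.\tag{5}$$
Set $y=v$, take square roots, and apply Cauchy–Schwarz conditionally on $W$. This gives $\mathbb E[G\mid W]\ge\kappa/h_i$. Thus
$$\mathbb Eh_1^2\ge(h_0+\kappa/h_0)^2\ge4\kappa,\qquad \mathbb Eh_{i+1}^2\ge\mathbb Eh_i^2+2\kappa.$$
So $\mathbb Eh_k^2\ge2(k+1)\kappa$, and (4) gives the bound with factor $k/(k+1)$.

*Step 3: the constant $1/2$.* We first prove a second bound on $G$. For a unit vector $u$ and an angle $\phi$, the matrix
$$[\,I-(1-\cos\phi)uu^\top,\ \ u\sin\phi\,]$$
has orthonormal rows. Its inner product with $[W^{1/2},\xi]$ is therefore at most $\|[W^{1/2},\xi]\|_*=h_{i+1}$. Put $b=u^\top W^{1/2}u$. Maximizing over $\phi$ gives $G\ge\sqrt{b^2+(\xi^\top u)^2}-b$. Hence, for every $y$,
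$$|\xi^\top y|\le\sqrt{2G\,y^\top W^{1/2}y}+G|y|.\tag{6}$$

Let $\bar h=\mathbb Eh_k$ and $s=\bar h^2/k$. Choose $i<k$ with $\bar G:=\mathbb EG\le(\bar h-h_0)/k$. Then
$$\bar Gh_0\le s/4,\qquad\bar G\bar h\le s,\qquad k\bar G^2\le s.$$

Let $\Pi$ project onto the orthogonal complement of $\xi_1,\dots,\xi_i$, and put $y=(I-\Pi)v$. Since $\Pi W\Pi=\Pi W_0\Pi$,
$$\operatorname{tr}(\Pi W^{1/2})\le\|\Pi W^{1/2}\|_*=\|\Pi W_0^{1/2}\|_*\le h_0.$$
As $v$ is independent of $(W,\Pi)$, it follows that
$$\mathbb E\,v^\top\Pi W^{1/2}\Pi v\le h_0,\qquad\mathbb E\,y^\top W^{1/2}y\le\bar h,\qquad\mathbb E|y|^2\le k.$$

Start from $1\le\xi^\top v$, and apply (5) to $\Pi v$ and (6) to $y$. The left side is $1$, so the term $G|y|$ may be replaced by $\min\{1,G|y|\}\le(G|y|)^{2/3}$. We obtain
$$1\le\sqrt{(G/\kappa)\,v^\top\Pi W^{1/2}\Pi v}+\sqrt{2G\,y^\top W^{1/2}y}+(G|y|)^{2/3}.$$
Taking expectations and using Hölder's inequality gives
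$$1\le\sqrt{s/(4\kappa)}+\sqrt{2s}+s^{1/3}.$$
If $s\le4\kappa$, the last two terms are $O(\kappa^{1/3})$. In all cases, therefore,
$$\mathbb Eh_k^2\ge ks\ge4k\kappa\big(1-O(\kappa^{1/3})\big).$$
Since $\kappa\le\sqrt{k/d}$, (4) gives the second bound when $k/d$ is below an absolute constant. For larger $k/d$ it follows from Step 2 by enlarging $c_0$. ∎

**Concentration of the challengers.** Let $M_t$ be the design matrix chosen from $p_t$. The martingale strong law gives $A_t=\sum_{s<t}M_s+o(t)$. Only finitely many design matrices can occur, and all are positive definite. Hence $c_1tI\preceq A_t\preceq c_2tI$ eventually, with deterministic $c_1,c_2>0$. By Lemma 1(a), the probability of a wrong leader decays exponentially. The leader is thus eventually always $Z^*$.

Given this leader, let $q_t$ be the law of $v=\theta^*-\theta'$ for an accepted sample $\theta'$. Put $\epsilon_t=\theta^*-\hat\theta_t$. On $V$, the density of $q_t$ is proportional to $\exp(-\frac{\eta_t}2\|v-\epsilon_t\|^2_{A_t})$. The normalized difference $\xi(v)$ of the resulting challenger satisfies $\xi(v)^\top v\ge1$.

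We claim that for each $\varepsilon>0$, eventually
$$q_t\big\{\tfrac12\|v\|_{A_t}^2>F(A_t)+\varepsilon t\big\}\le e^{-\varepsilon\eta_tt/4}.\tag{7}$$
Indeed, $V$ contains a half-ball of radius $1/t$ centered at a minimizer for $F(A_t)$. By (2) and $\ln t=o(\eta_tt)$, the normalizing integral is at least $\exp(-\eta_t(F(A_t)+o(t)))$.

On the set in (7), the bounds (2) and $F(A_t)=O(t)$ give
$$\tfrac12\|v-\epsilon_t\|_{A_t}^2\ge F(A_t)+\varepsilon t/2+\varepsilon'\|v\|_{A_t}^2$$
for some constant $\varepsilon'>0$. Since $\int\exp(-\eta_t\varepsilon'\|v\|_{A_t}^2)\,dv\to0$, (7) follows.

Consequently we can intersect $V$ with a large deterministic ball to obtain a compact set $V_0$ with $\sum_tq_t(V\setminus V_0)<\infty$. We take it large enough to contain the half-balls above for all large $t$.

**The case $k=1$.** Let $v_t$ be the displacement drawn from $q_t$. By (7) and the conditional Borel–Cantelli lemma, eventually $v_t\in V_0$ and
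$$\tfrac12\|v_t\|_{A_t}^2\le F(A_t)+o(t).\tag{8}$$
We discard the finitely many earlier steps. The function $F_0(A)=\min_{v\in V_0}\frac12v^\top Av$ is Lipschitz, and eventually $F_0(A_t)=F(A_t)$.

Take $n\to\infty$ along a sequence attaining $\liminf_nF(A_n)/n$. By Arzelà–Ascoli, along a subsequence,
$$\frac1n\sum_{t<nu}M_t\to\bar A(u),\qquad\frac1n\sum_{t<nu}v_tv_t^\top\to\bar B(u)$$
uniformly for $u\in[0,1]$, with Lipschitz limits. Put $f=F_0\circ\bar A$. Fix $u\in(0,1)$ at which $\bar A$, $\bar B$ and $f$ are differentiable.

The derivatives $\bar A'(u)$ and $\bar B'(u)$ are limits of averages of $M_t$ and $v_tv_t^\top$ over windows $nu\le t<n(u+h)$. Here first $n\to\infty$ and then $h\to0$. Since $v_t\in V_0$,
$$\tfrac12\operatorname{tr}\big(\bar B'(u)\bar A(s)\big)\ge f(s)\qquad\text{for all }s\in[0,1].$$
By (8), equality holds at $s=u$. The two sides therefore have the same derivative there:
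$$f'(u)=\tfrac12\operatorname{tr}\big(\bar B'(u)\bar A'(u)\big).$$

Now apply Lemma 3 to the empirical law of $(\xi(v_t),v_t)$ in a window. Because $k=1$, its matrix $\mathbb EM$ is exactly the window average of $M_t$. Passing to the limit gives $f'(u)\ge\Gamma^*/C_{d,1}$.

This holds for almost every $u$, so $\liminf_nF(A_n)/n=f(1)\ge\Gamma^*/C_{d,1}$. Lemma 1(a) completes this case.

**The case $k\ge2$.** Let $\mu_t$ have density proportional to $\exp(-\frac{\eta_t}2\|v\|_{A_t}^2)$ on $V_0$, and put $B_t=\mathbb E_{\mu_t}vv^\top$. On $V_0$, the log-density of $q_t$ differs from that of $\mu_t$ by a constant plus
$$\eta_t\,v^\top A_t\epsilon_t=O(\eta_t\sqrt{t\ln t})=o(1).$$
So the total variation distance between $q_t$ and $\mu_t$ tends to zero. Lemma 3 applied to $\mu_t$ now gives
$$\tfrac12\,\mathbb E\big[x_{t+1}^\top B_tx_{t+1}\mid\text{history up to }t\big]\ge\Gamma^*/C_{d,k}-o(1).\tag{9}$$

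Let $U$ be the uniform law on $V_0$, and define
$$\Psi_t=-\eta_t^{-1}\ln\mathbb E_U\exp\big(-\tfrac{\eta_t}2\|v\|_{A_t}^2\big).$$
The half-ball bound gives $\Psi_t\le F(A_t)+o(t)$. Since $\eta_{t+1}\le\eta_t$, the power mean inequality and the boundedness of $V_0$ give
$$\Psi_{t+1}-\Psi_t\ge-\eta_t^{-1}\ln\mathbb E_{\mu_t}e^{-\eta_t(x_{t+1}^\top v)^2/2}\ge\tfrac12x_{t+1}^\top B_tx_{t+1}-O(\eta_t).$$
Sum over $t$, and use (9) with the martingale strong law. This yields $\liminf_tF(A_t)/t\ge\Gamma^*/C_{d,k}$. Lemma 1(a) finishes the proof. ∎

### Proof of Theorem 2

Fix $\varepsilon\in(0,1)$ and let $d$ be large. Let $n$ be a multiple of $d$ between $d^{2+4/\varepsilon}$ and $2d^{2+4/\varepsilon}$. Set
$$m=\lceil\sqrt{kd}\rceil,\qquad\nu^2=\frac{6\ln n}d,\qquad\gamma^2=6m\nu^2\ln n.$$
The assumption on $k$ gives $m\le d$ and $\gamma^2=o(1/\ln d)$.

**The arms.** Take $n/d$ independent uniformly random orthonormal bases, and list their vectors as $u_1,\dots,u_n$. Two vectors from different bases satisfy $|u_l^\top u_{l'}|>\nu$ with probability at most $2e^{-d\nu^2/2}=2n^{-3}$. We can therefore fix the bases so that $|u_l^\top u_{l'}|\le\nu$ for all $l\ne l'$.

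For $s\in\{0,\pm1\}^n$ with $m$ nonzero entries, let $x(s)=\sum_ls_lu_l$. Call $s$ *good* if
$$|x(s)^\top u_l-s_l|\le\gamma\qquad\text{for all }l.$$
The arms are the vectors $x(s)$ with $s$ good. Each satisfies $|x(s)|^2\le(1+\gamma)m$.

Fix a support $T$ and choose its signs uniformly. By Hoeffding's inequality, $s$ fails to be good with probability at most $2ne^{-\gamma^2/(2m\nu^2)}=2/n^2$. So, on the coordinates in $T$, we have $\mathbb E[ss^\top\mid s\text{ good}]\succeq(1-2m/n^2)I$. The uniform design on good vectors with support $T$ thus has
$$M\succeq(1-2m/n^2)\sum_{l\in T}u_lu_l^\top.\tag{10}$$
In particular, the arms span $\mathbb R^d$.

**A random instance.** Fix a table. Draw $z_1,\dots,z_m$ independently and uniformly from $\{\pm u_l:l\le n\}$. With probability at least $1-m^2/n-2/n^2$, their indices are distinct and their sign vector is good. Call this event $\mathcal E$.

On $\mathcal E$, take the targets $0,z_1,\dots,z_m$ and $\theta^*=-\sum_jz_j$. The optimal target is $0$, and all gaps lie in $[1-\gamma,1+\gamma]$. By (10),
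$$2\Gamma^*\ge1-o(1).\tag{11}$$

**What a table entry can measure.** Let $Q(x)=\sum_j(x^\top z_j)^2$. Let $H$ be the set of arms with
$$Q(x)>Q_0:=(1+\varepsilon)(1+\gamma)^2(k+m^2/d).$$
Fix positions $(j_1,\dots,j_k)\in[m]^k$, and let $S=(0,z_{j_1},\dots,z_{j_k})$. Condition on $S$ and on an arm $x=x(s)$ drawn from $\tilde w^S$. The remaining $z_j$ are still independent and uniform. We split $Q(x)$ into three parts.

- The positions in $S$ contribute at most $(1+\gamma)^2k$.
- Consider the remaining positions whose index lies in the support of $s$. The probability that there are at least $\lceil\varepsilon k\rceil$ of them is at most $(m^2/n)^{\lceil\varepsilon k\rceil}\le d^{-4k}$. Otherwise they contribute at most $(1+\gamma)^2\varepsilon k$.
- The remaining positions with index outside that support give a sum of independent terms in $[0,\gamma^2]$. Since $\mathbb Ez_jz_j^\top=I/d$, its mean is at most $\mu=(1+\gamma)m^2/d$, and $\mu\ge k$. By the Chernoff bound, the sum exceeds $(1+\varepsilon)\mu$ with probability at most $e^{-\varepsilon^2\mu/(3\gamma^2)}\le d^{-4k}$.

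Hence $\mathbb E\,\tilde w^S(H)\le2d^{-4k}$. Summing over the $m^k$ tuples gives $\mathbb E\sum_S\tilde w^S(H)\le2d^{-3}$. By Markov's inequality, some realization in $\mathcal E$ has $\sum_{i\in H}\bar w_i\le4d^{-3}$. Fix this realization.

Apply Lemma 2 with $v_j=-(1+2\gamma)z_j$. Then $L(i)=(1+2\gamma)^2Q(x^i)/m$, which is $O(1)$ for every arm. We obtain
$$2\Gamma\le(1+2\gamma)^2Q_0/m+O(d^{-3})=(2+2\varepsilon+o(1))\sqrt{k/d}.$$
Together with (11), this proves the theorem, since $\varepsilon$ was arbitrary. ∎

### Proof of Theorem 3

**Upper bound.** Let $D$ maximize $\det M(w)$. The theorem of Kiefer and Wolfowitz (1960) states that $x^{i\top}D^{-1}x^i\le d$ for all $i$. Thus $M(w)\preceq dD$ for every $w$, and $F(D)\ge\Gamma^*/d$. Drawing from this design gives $A_t\succeq(1-o(1))tD$, so Lemma 1(a) gives $\Gamma\ge\Gamma^*/d$.

**A kernel that detects rank one.** Let $\ell=\lceil\log_2d\rceil+1$, so that $2^\ell-1\ge d$. Let $\mathbb G$ be the additive group of $\ell\times\ell$ matrices over $\mathbb F_2$. Put $J=\lceil\sqrt{\log_2d}\,\rceil+1$ and
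$$K(t)=\prod_{j=2}^{J+1}\frac{t-2^{-j}}{1/2-2^{-j}}.$$
Let $R$ be the sum of the absolute values of the coefficients of $K$. Then
$$K(1/2)=1,\qquad|K(1)|\le R,\qquad1\le R\le5^J.$$
For an integer $r\ge2$, the value $K(2^{-r})$ vanishes if $r\le J+1$. Otherwise its $j$th factor is at most $2^{2-j}$ in absolute value. Therefore
$$|K(2^{-r})|\le2^{-J(J-1)/2}\le d^{-1/2}\qquad(r\ge2).\tag{12}$$

For independent uniform $p,q\in\mathbb F_2^\ell$ and $a\in\mathbb G$,
$$\mathbb E(-1)^{p^\top aq}=P(aq=0)=2^{-\operatorname{rank}a}.$$
So $2^{-\operatorname{rank}a}$ is an average of characters of $\mathbb G$, and the same holds for each of its powers. There is thus a random pair $(\sigma,\chi)$, consisting of a sign and a character, such that
$$K(2^{-\operatorname{rank}a})=R\,\mathbb E[\sigma\chi(a)]\qquad\text{for all }a.$$

Take $d$ independent copies $(\sigma_j,\chi_j)$, and define vectors in $\mathbb R^d$ by
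$$x^a=(\chi_j(a))_{j\le d},\qquad v_y=\tfrac Rd(\sigma_j\chi_j(y))_{j\le d}\qquad(a,y\in\mathbb G).$$
Their inner product depends only on $a+y$. Put $\zeta=2R\ell/\sqrt d$, which is at most $1/4$ for large $d$. By Hoeffding's inequality and a union bound, the condition
$$\big|x^{a\top}v_y-K(2^{-\operatorname{rank}(a+y)})\big|\le\zeta\qquad\text{for all }a,y\tag{13}$$
fails with probability at most $2^{\ell^2}\cdot2e^{-2\ell^2}<1$. Fix copies for which (13) holds.

The arms are the $x^a$, indexed by $a\in\mathbb G$, together with the standard basis vectors.

**The instance.** Set $\theta^*=0$ and $\rho=1/(4\sqrt d)$. Define potential targets by
$$g(Z^*,\theta)=0,\qquad g(Z_y,\theta)=\rho^2-|\theta+v_y|^2\qquad(y\in\mathbb G).$$
Fix a table, and let $\tilde w^y$ be its entry for the pair $(Z^*,Z_y)$.

Write $y\sim\omega$ when $\operatorname{rank}(y+\omega)=1$. Every element has $\Delta=(2^\ell-1)^2\ge d^2$ neighbors. Since
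$$\sum_{\omega\in\mathbb G}\sum_{y\sim\omega}\tilde w^y_\omega\le|\mathbb G|,$$
some $\omega$ has $\sum_{y\sim\omega}\tilde w_\omega^y\le1$. Let $Y$ be the set of its neighbors with $\tilde w^y_\omega\le2/\Delta$. Then $|Y|\ge\Delta/2$. The instance has the targets $Z^*$ and $Z_y$ for $y\in Y$.

Here $V$ is the union of the closed balls of radius $\rho$ around the points $v_y$, $y\in Y$. By (13), every $v\in V$ satisfies
$$x^{\omega\top}v\ge1-\zeta-\rho\sqrt d\ge1/2.$$
Thus $0\notin V$, so $Z^*$ is the unique optimum. The design that pulls only arm $\omega$ shows that $\Gamma^*\ge1/8$.

**Every other arm is weak.** Let $a\ne\omega$ and $b=a+\omega$. Each neighbor of $\omega$ has the form $y=\omega+pq^\top$ for a unique pair of nonzero vectors $p,q$. Then $a+y=b+pq^\top$.

If $\operatorname{rank}b\ge3$, this matrix has rank at least two. If $\operatorname{rank}b\in\{1,2\}$, it has rank $\operatorname{rank}b+1$ unless $p$ lies in the column space of $b$ or $q$ lies in its row space. Each of these spaces has at most three nonzero vectors. So $\operatorname{rank}(a+y)\le1$ for at most a fraction $6/d$ of the neighbors, and hence for at most a fraction $12/d$ of $Y$.

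Apply Lemma 2 to the vectors $(v_y)_{y\in Y}$ with $H=\{\omega\}$. By (12) and (13), every $a\ne\omega$ has
$$L(a)\le2\Big(\frac{12R^2}d+\frac1d\Big)+2\zeta^2\le\frac{34R^2\ell^2}d.$$
The basis vectors have $L=R^2/d^2$. Finally, $L(\omega)\le2$ and $\bar w_\omega\le2/d^2$.

Hence $2\Gamma\le38R^2\ell^2/d$. Since $\Gamma^*\ge1/8$,
$$\Gamma\le\frac{152\,R^2\ell^2}d\,\Gamma^*=\frac{e^{O(\sqrt{\ln d})}}d\,\Gamma^*.\qquad∎$$
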